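# A Polynomial-Time Approximation Scheme for Fixed-Size Pursuit Coalitions in Reach-Avoid Games with Polygonal Obstacles

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper considers faster pursuers who defend a polygonal goal among polygonal obstacles. The strategy of Yan, Mi, Duan, Chen and Ji for this game rests on three sufficient conditions for pursuit winning, with no bound on what they miss. We give a test that is complete up to a factor $1+\varepsilon$. For $k$ pursuers and one evader, it returns either a pursuit winning strategy or an evasion strategy that beats the pursuers once their speeds and capture radii are divided by $1+\varepsilon$. We assume that the speed ratios are at least $1+\varepsilon$ and that the goal has clearance $h>0$ from the corners of the free space. Each pursuer must either have capture radius at most $h$, which includes point capture, or see the whole of a convex goal. For an environment with $n$ vertices and diameter $D$, the test takes $(nk\log(2+D/h)/\varepsilon)^{O(k^2)}$ real arithmetic operations, which is polynomial for fixed $k$. The main tool is a finite game with nested rounds, in which every player moves at its own time scale. The resulting multiplayer strategy defeats at least as many evaders as any assignment of disjoint coalitions of at most $k$ such weakened pursuers can guarantee.

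## I. Introduction

*Problem motivation and description:* In a reach-avoid game, evaders try to enter a goal region and pursuers try to stop them. Large games are usually handled by deciding which small coalitions can stop which evaders and then assigning coalitions to evaders. Every winning coalition that the first step overlooks is lost to the second. We ask how many must be overlooked when there are obstacles and the computation has to be polynomial.

*Literature review:* Without obstacles, the game against one evader is decided by the dominance region, the set of points that the evader reaches first [2]. Faster pursuers can confine the evader to any neighborhood of this region [3], and to the region itself with nonanticipative strategies [4]. Zhao and Ji [5] characterize the winning region of every coalition of pursuers no slower than the evader. Ivanov and Koshkin [6] show that discrete-time play suffices for convex targets and positive capture radii.

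Dominance regions among obstacles were constructed in [7]. Huang *et al.* [4] showed that a pursuer cannot always enforce them, and gave a sufficient condition for a single corner. Chen *et al.* [8] match pairwise outcomes obtained from Hamilton-Jacobi computations on a grid or from a conservative path defense.

Our starting point is the multiplayer onsite and close-to-goal (MOCG) strategy of Yan *et al.* [1]. Its lower bound on the number of defeated evaders [1, Thm. 5] combines three sufficient conditions [1, Thms. 1, 2 and 4]. The bound is not compared with any optimum. It can be zero at a state where every evader can be stopped (Section VII).

The closest algorithmic work is that of Abel *et al.* [9], on a different game in which the evader is inside a simple polygon and the pursuer is outside. They approximate the critical speed ratio within a constant factor in polynomial time, and within $1+\varepsilon$ in pseudopolynomial time. We know of no earlier polynomial approximation scheme for the game of [1], even for one pursuer.

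*Contributions:* The results hold under the assumptions on speeds, clearance and radii given in the abstract and made precise in Section II.

1. For coalitions of any fixed size, we decide the subgame up to a factor $1+\varepsilon$ and construct the strategies with polynomially many operations (Theorem 5). Obstacles may be nonconvex. If the radii are at most $h$, neither visibility nor convexity of the goal is needed. The cost is independent of the speeds and depends on $D/h$ only through its logarithm.

2. If the radii are at most $h/2$, only speeds are perturbed. The least speed-up that makes a coalition win can then be computed within $1+\varepsilon$ (Corollary 1).

3. We strengthen [1, Thm. 5]. The guaranteed number of defeated evaders is still nondecreasing, and it is now at least the optimum over assignments of disjoint weakened coalitions of size at most $k$, using arbitrary strategies (Theorem 6).

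Several ingredients are borrowed. Paying for a discretization with a little speed is the approach of [9]. Geometrically graded sampling is familiar from shortest-path approximation [10]. Dijkstra's algorithm for games appears in [11], [12], and tracking an auxiliary motion is the control with a guide of [13]. The new steps are the reduction to polynomially many states near the corners and the nested rounds, which handle players whose time scales differ exponentially.

*Paper organization:* Section II states the problem. Section III treats an evader far from all corners. Sections IV and V treat the remaining states and prove the approximation theorem. Section VI gives the multiplayer strategy, Section VII an example, and Section VIII concludes.

*Notation:* We write $\|\cdot\|$ for the Euclidean norm and $\Pi_C$ for the Euclidean projection onto a closed convex set $C$. Both $\Pi_C$ and $\mathrm{id}-\Pi_C$ are 1-Lipschitz. The main symbols are as follows.

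| Symbol | Description |
|---|---|
| $F$, $G$, $V$ | free space, goal, set of corners |
| $d(x,y)$ | length of a Euclidean shortest path (ESP) in $F$ |
| $\rho(y)$, $R(y)$ | $d(y,G)$, $d(y,V)$ |
| $h$, $D$ | clearance $d(V,G)$, Euclidean diameter of $F$ |
| $\Lambda$ | $\log_2(2+D/h)$ |
| $\alpha_i,r_i$ and $a_i,b_i$ | true and weakened speed and capture radius |

## II. Problem Statement

### A. Reach-avoid games with polygonal obstacles

The free space $F\subset\mathbb R^2$ is a connected finite union of closed triangles and may have holes. The goal $G\subset F$ is a nonempty finite union of closed polygons. Together they have $n$ vertices and edges.

A *corner* is a point at which $F$ is not locally convex. Corners are vertices, and an ESP is a polygonal path that bends only at corners. We assume $V\neq\emptyset$ and $h>0$, so no corner lies in the goal. The triangle inequality gives
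$$h\le\rho(y)+R(y)\qquad\text{for all }y\in F.\tag{1}$$

Players move along Lipschitz curves in $F$ within their speed limits. As in [1], pursuer $P_i$ *captures* an evader if the segment between them lies in $F$ and has length at most $r_i\ge0$.

We count arithmetic operations, square roots and comparisons on real numbers. ESPs, the values $\rho$ and $R$, and nearest goal points are obtained from shortest path maps with polynomially many operations [14]. For rational input, $\Lambda$ is polynomial in the encoding length, whereas $D/h$ can be exponential.

### B. Subgames and weakened coalitions

A subgame has pursuers $P_1,\dots,P_k$ and one evader, which starts outside $G$. We scale time so that the evader has speed 1 and $P_i$ has speed $\alpha_i$.

A pursuit strategy is nonanticipative: the pursuers' positions on $[0,t]$ are determined by the evader's positions on $[0,t]$. Unlike the feedback laws in [1], our strategies keep an auxiliary state in memory.

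**Definition 1 (Winning and escaping).** The coalition *wins* if it has a strategy under which the evader either never reaches $G$ or is captured no later than its first arrival. An evasion strategy is *stepwise* if it observes the pursuers at finitely many instants and at each one commits to its path until the next. It *escapes* if it reaches $G$ uncaptured against every motion of the pursuers.

A stepwise strategy and a pursuit strategy determine a play, one step after another. Hence a coalition that can be escaped does not win.

Fix $\varepsilon\in(0,1]$ with $\alpha_i\ge1+\varepsilon$ for all $i$.

**Definition 2 (Weakened coalition).** The weakened coalition has the same initial positions, speeds $a_i=\alpha_i/(1+\varepsilon)\ge1$, and radii
$$b_i=\begin{cases}r_i,& r_i\le h/2,\\ r_i/(1+\varepsilon),& r_i>h/2.\end{cases}$$

**Definition 3 (Regular pursuer).** Pursuer $P_i$ is *regular* if $r_i\le h$, or if $G$ is convex and every point of $G$ is visible from the initial position of $P_i$.

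A pursuer at $p$ *tags* an evader at $e$ with radius $b$ if $d(p,e)\le b$. Every capture is a tag. The next lemma lets us work with tags throughout.

**Lemma 1 (Tags and captures).**

(i) A pursuer of speed at least 1 that tags the evader once can tag it at all later times.

(ii) If all pursuers are regular and can guarantee a tag with radii $r_i$ no later than the evader's first arrival in $G$, then they win.

(iii) Suppose that play continues after tags, and that a stepwise strategy always ends at a point of $G$ where no weakened pursuer tags the evader. Then this strategy escapes from the weakened coalition.

*Proof.* (i) Let the ESP to the evader have length $\ell$ at the time of the tag. The pursuer traverses it at unit speed and afterwards occupies, at time $t$, the evader's position at time $t-\ell$. Their distance never exceeds $\ell$.

(ii) By (i), we may assume that some $P_i$ tags the evader at its arrival point $x\in G$. If $r_i\le h$, the ESP from $x$ to $P_i$ has no corner in its relative interior. It is a segment, so the tag is a capture.

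Each pursuer with $r_i>h$ sees all of the convex set $G$ from its initial position $p_i$, so $C_i=\operatorname{conv}(G\cup\{p_i\})\subset F$. Replace its trajectory by the image under $\Pi_{C_i}$. This preserves its initial position and speed limit, does not increase its distance to $x$, and makes $x$ visible.

(iii) If some play contained a tag, the tagging pursuer could switch to the motion in (i). This would give a play that ends with a tag, a contradiction. So no play contains a capture. ∎

### C. Problems of interest

Our first problem is to compute a winning strategy for the true coalition at every state from which the weakened coalition wins. Our second is to turn these strategies into a guarantee for the whole pursuit team.

## III. Far-from-Corner Pursuit Winning

This section shows that races to the goal nearly decide the subgame when the evader is much closer to the goal than to any corner.

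### A. Levels and covered points

The following constants are used throughout:
$$\xi=\frac\varepsilon9,\quad K=\frac{32}{\xi^3},\quad \mu=\frac{\xi}{8K},\quad \gamma=\frac{\xi}{2k},\quad \eta=\mu\gamma,\quad \kappa=\frac{\xi\eta}{24K}.$$
Let $s_i=\max\{0,b_i-h/2\}$. For $m=0,\dots,9$, the speed and radius at *level* $m$ are
$$a_i^{(m)}=(1+m\xi)a_i,\qquad b_i^{(m)}=b_i+m\xi s_i.$$
Level 0 is the weakened coalition, while $a_i^{(9)}=\alpha_i$ and $b_i^{(9)}\le r_i$. At every level,
$$a_i^{(m)}\le2a_i,\qquad b_i^{(m)}\le h/2+2s_i.\tag{2}$$

**Definition 4 (Covered point).** Pursuer $P_i$ at $p$ *$m$-covers* $x\in G$ against $e$ if
$$d(p,x)\le b_i^{(m)}+a_i^{(m)}d(e,x).$$
A point is *$m$-covered* if some pursuer $m$-covers it.

A pursuer that $m$-covers $x$ satisfies
$$d(p,e)\le b_i^{(m)}+(a_i^{(m)}+1)\,d(e,x).\tag{3}$$

For $e\notin G$, we define a sample set $\Sigma(e)\subset G$ of size $O(n/\xi^2)$. It contains a goal point $x_0$ with $d(e,x_0)=\rho(e)$. In addition, intersect each edge of $G$ with the closed Euclidean disk of radius $3\rho(e)/\xi$ about $e$. Sample each resulting segment, endpoints included, at spacing at most $\xi\rho(e)$.

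**Lemma 2 (Finite race test).** If every point of $\Sigma(e)$ is 1-covered against $e$, then every point of $\partial G$ is 4-covered against $e$.

*Proof.* Let $x\in\partial G$ and $u=d(e,x)\ge\rho=\rho(e)$.

Suppose $u\ge3\rho/\xi$. Take a pursuer $P_i$ at $p$ that 1-covers $x_0$, and put $A=a_i^{(1)}\ge1+\xi$. Since $(A+1)/(A-1)\le3/\xi$, (3) gives
$$d(p,x)\le b_i^{(1)}+(A+1)\rho+u\le b_i^{(1)}+Au.$$

Otherwise some sample $x'$ has $d(x,x')\le\xi u$. A pursuer that 1-covers $x'$ satisfies
$$d(p,x)\le b_i^{(1)}+(1+\xi)^2a_iu+\xi u\le b_i^{(1)}+(1+4\xi)a_iu.\qquad∎$$

### B. Winning region and strategy

**Lemma 3 (Convex balls).** If $0<\ell<R(e)$, then $C=\{y\in F: d(e,y)\le\ell\}$ is convex.

*Proof.* We use the Tietze–Nakajima theorem [15]: a closed, connected, locally convex subset of $\mathbb R^2$ is convex. The set $C$ is closed and connected. A point $y\in C$ is not a corner, so $F\cap U$ is convex for some disk $U$ about $y$ of radius less than $R(e)-\ell$. Every $z\in F\cap U$ has $d(e,z)<R(e)$, and therefore $d(e,z)=\|e-z\|$. Thus $C\cap U$ is the intersection of $F\cap U$ with a Euclidean disk, and is convex. ∎

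The next lemma is a positional form of the obstacle-free confinement results of [4], [5]. The angle comparison in its proof is [4, Lemma 8], which we rederive.

**Lemma 4 (Response map).** Let $A>1$, $B\ge0$, $\|p-e\|>B$, and
$$O=\{y\in\mathbb R^2:\|y-p\|>B+A\|y-e\|\}.$$
There is an explicit $A$-Lipschitz map $f:\mathbb R^2\to\mathbb R^2$ with $f(e)=p$ and $\|f(y)-y\|=B$ on $\partial O$.

*Proof.* For a unit vector $\omega$, the function $t\mapsto\|e+t\omega-p\|-B-At$ decreases strictly from a positive value to $-\infty$. Let $\tau>0$ be its root, which solves a quadratic equation. Let $x=e+\tau\omega$, and let $v$ be the unit vector from $p$ toward $x$. Define
$$f(e+t\omega)=p+Atv\qquad(t\ge0).$$
Every point of $\partial O$ is such an $x$, and $f(x)=x-Bv=x-\Pi_U(x-p)$, where $U$ is the closed disk of radius $B$ about the origin.

For two directions $\omega,\omega'$ it follows that $\|f(x)-f(x')\|\le\|x-x'\|\le A\|x-x'\|$. This means $\|\tau v-\tau'v'\|\le\|\tau\omega-\tau'\omega'\|$, so $v\cdot v'\ge\omega\cdot\omega'$. Hence $\|tv-t'v'\|\le\|t\omega-t'\omega'\|$ for all $t,t'\ge0$. ∎

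**Theorem 1 (Far-from-corner pursuit winning).** Let the evader be at $e\notin G$ with $R(e)\ge K\rho(e)/2$, and let every point of $\partial G$ be 7-covered against $e$. Then pursuers with speeds $\alpha_i$ can guarantee a tag with radii $r_i$ no later than the evader's first arrival in $G$.

*Proof.* Let $p_i$ be the position of $P_i$. Write $\rho=\rho(e)$, $R=R(e)$, $A_i=a_i^{(7)}$, $B_i=b_i^{(7)}$ and $\ell=\rho/\xi$. By Lemma 3, $C=\{y:d(e,y)\le3R/4\}$ is convex, so $d$ is Euclidean on $C$. Note that $\ell<3R/4$. We may assume $d(p_i,e)>b_i^{(9)}=B_i+2\xi s_i$ for all $i$, since otherwise there is already a tag.

Call $P_i$ *fast* if $a_i\ge1/\xi$ and *slow* otherwise. We first show that a slow pursuer that 7-covers a point $x$ with $d(e,x)\le\ell$ lies in $C$. By (2) and (3), $d(p_i,e)\le B_i+3\rho/\xi^2$. Hence $2s_i<3\rho/\xi^3$, and (1) and (2) give
$$d(p_i,e)\le\frac{R+\rho}2+\frac{3\rho}{\xi^3}+\frac{3\rho}{\xi^2}\le\frac R2+\frac{4\rho}{\xi^3}\le\frac{3R}4.$$

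Let $e(t)$ be the evader's path, with $e(0)=e$. The strategy is as follows.

- A fast pursuer runs along an ESP to $e$ and then along the evader's trail.
- A slow pursuer in $C$ occupies $\Pi_C f_i(e(t))$, where $f_i$ and $O_i$ come from Lemma 4 with data $A_i,B_i,p_i,e$.
- Every other pursuer stays still.

The second motion starts at $p_i$, stays in $F$ and has speed at most $A_i$. It tags the evader whenever $e(t)\in C\cap\partial O_i$.

Suppose that the evader first arrives at $x\in\partial G$ at time $t^*$, with no tag on $[0,t^*]$. Let $x_0$ be a nearest goal point to $e$, so that $t^*\ge d(e,x)\ge d(e,x_0)$. The route from a fast pursuer to the evader shortens at rate at least $\alpha_i-1\ge A_i+1$. By (3), a fast pursuer that 7-covers $x$ or $x_0$ would tag by time $t^*$. So both points are 7-covered by slow pursuers.

Let $P_j$ cover $x_0$. Then $p_j\in C$. By (3), every $y\in O_j$ satisfies
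$$\|y-e\|<\frac{A_j+1}{A_j-1}\,\rho\le\frac{2+7\xi}{7\xi}\,\rho\le\ell.$$
A point at ESP distance $\ell$ from $e$ is at Euclidean distance $\ell$ from $e$. Thus the evader stays within ESP distance $\ell$ of $e$ up to its first exit from $O_j$, and that exit would be a tag. It therefore stays within distance $\ell$ of $e$ on all of $[0,t^*]$.

In particular $d(e,x)\le\ell$, so a slow pursuer $P_i$ covering $x$ lies in $C$, and $x\notin O_i$. The evader has then met $C\cap\partial O_i$ by time $t^*$ and been tagged, a contradiction. ∎

## IV. Near-Corner Winning I: A Nested Finite Game

Section III leaves the states at which the evader's distance to a corner is at most a fixed multiple of its distance to the goal. These states can be discretized with few points.

### A. Graded net

Put $\delta(y)=\kappa(h+R(y))$. This function is $\kappa$-Lipschitz with respect to $d$.

**Lemma 5 (Graded net).** One can construct a set $Q\subset F$ of $O(n^2\kappa^{-2}\Lambda)$ points, containing the initial positions, such that a $d$-nearest point $\pi(y)\in Q$ satisfies $d(y,\pi(y))\le\delta(y)$ for every $y\in F$. If $q=\pi(y)$ and $d(y,y')\le u$, then
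$$d(q,y)\le2\delta(q),\qquad d(q,\pi(y'))\le(1+\kappa)u+4\delta(q).\tag{4}$$

*Proof.* Triangulate $F$ into $O(n)$ triangles. For each corner $v$ and each $j=0,\dots,\lceil\Lambda\rceil$, divide the square of half-width $2^jh$ about $v$ into $O(\kappa^{-2})$ cells of diameter at most $\kappa2^{j-1}h$. Choose one point from each nonempty intersection of a cell with a triangle, and add the initial positions.

Given $y$, let $v$ be its nearest corner in the Euclidean norm. Let $j\ge0$ be least with $\|y-v\|\le2^jh$. Then $2^{j-1}h\le h+\|y-v\|\le h+R(y)$. Some point of $Q$ shares with $y$ both a triangle and a cell of this square, so it is within distance $\delta(y)$ of $y$.

Next, $d(q,y)\le\delta(y)\le\delta(q)+\kappa d(q,y)$ gives the first part of (4). The second follows from the triangle inequality and
$$d(y',\pi(y'))\le\delta(q)+\kappa(2\delta(q)+u)\le2\delta(q)+\kappa u.\qquad∎$$

### B. Nested rounds

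A *state* is a tuple $X=(e,q_1,\dots,q_k)\in Q^{k+1}$. The evader is player 0, with $q_0=e$ and $a_0=1$. The *time scale* of player $i$ is
$$\theta_i=\rho(e)+d(q_i,e)/a_i.$$
In particular, $\theta_i\ge\theta_0=\rho(e)$.

A state is *terminal* if $R(e)>K\rho(e)$. A terminal state is an *escape state* if $e\in G$, or if some point of $\Sigma(e)$ is not 1-covered against $e$ by pursuers at $q_1,\dots,q_k$.

**Definition 5 (Round).** Let $S\subset\{1,\dots,k\}$ and let $X$ be nonterminal. Put
$$M=\max_{i\in S\cup\{0\}}\theta_i,\qquad\Theta=\eta M,\qquad I=\{i\in S\cup\{0\}:\theta_i\ge\gamma M\}.$$
The *$S$-round* from $X$ has *length* $\Theta$ and is *led* by the players in $I$. These data are fixed at its start. It has two parts.

1. If $0\in I$, and hence $I=S\cup\{0\}$, the round is *basic*. The evader moves to a point of $Q$ within distance $(1+\xi)\Theta$. Otherwise the round is *compound*. The evader then starts $(S\setminus I)$-rounds one after another, as many as it wishes, provided that their lengths sum to at most $\Theta$.

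2. Each pursuer $i\in I$ makes a *closing move* to a point of $Q$ within distance $(1+2\xi)a_i\Theta$ of $q_i$.

In a compound round $|S\setminus I|<|S|$, so the recursion ends.

**Definition 6 (Nested game).** Starting from the initial positions, the players repeat $\{1,\dots,k\}$-rounds. The game stops as soon as the state is terminal, even inside a round. The evader wins if the game stops at an escape state. All other plays, including infinite ones, are won by the pursuers.

**Remark 1.** A common time step would not work on this net. The evader needs steps much shorter than $\theta_0$, and in so short a time a distant pursuer may be unable to reach another point of $Q$. Recording its accumulated time in the state could take exponentially many values. Nested rounds let it move once after many short steps.

**Lemma 6 (Estimates for rounds).**

(i) If player $i$ leads a round of length $\Theta$, then at its start $\Theta\le\mu\theta_i$ and $\delta(q_i)\le\xi a_i\Theta/8$. If also $q_i=\pi(y)$ and $d(y,y')\le u\le2a_i\Theta$, then
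$$d(q_i,\pi(y'))\le u+\xi a_i\Theta.\tag{5}$$

(ii) For each player $i$, every basic round lies in exactly one round led by $i$, possibly itself. The rounds led by $i$ within a round of length $\Theta$ have total length at most $\Theta$.

(iii) During a round of length $\Theta$, closing moves included, every $\theta_i$ changes by at most $6\Theta$. A leader's time scale stays at least $3/4$ of its starting value.

(iv) Every round has length at least $\eta h/(K+1)$. A terminal state reached from a nonterminal one satisfies $\rho(e)>0$ and $R(e)\le2K\rho(e)$.

*Proof.* (i) A leader has $\gamma M\le\theta_i\le M$, so $\eta\theta_i\le\Theta\le\mu\theta_i$. At a nonterminal state, (1) gives
$$h+R(q_i)\le(2K+1)\rho(e)+d(q_i,e)\le3Ka_i\theta_i\le3Ka_i\Theta/\eta.$$
Multiplying by $\kappa$ gives the bound on $\delta(q_i)$. Then (5) follows from (4) and $\kappa\le\xi/4$.

(ii) Along the chain of rounds that contain a basic round, the leader sets partition $\{0,\dots,k\}$. The bound on the total length follows by induction from the budget in Definition 5.

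(iii) By (ii), $e$ moves by at most $2\Theta$ and $q_i$ by at most $2a_i\Theta$. So $\theta_i$ changes by at most $6\Theta$, which for a leader is at most $6\mu\theta_i\le\theta_i/4$.

(iv) At a nonterminal state, (1) gives $M\ge\rho(e)\ge h/(K+1)$. A move of the evader from such a state changes $\rho$ and $R$ by at most $2\mu\rho(e)$, and $K+2\mu\le2K(1-2\mu)$. ∎

### C. Solving the nested game

A round can contain exponentially many subrounds. We avoid enumerating them by computing only the least budget that the evader needs.

**Theorem 2 (Solving the nested game).** One side has a winning strategy in the nested game. The winner, and each move of such a strategy, can be computed with $(nk\Lambda/\varepsilon)^{O(k^2)}$ operations.

*Proof.* Let $N=(nk\Lambda/\varepsilon)^{O(k)}$ bound the number of states. We first compute the distances within $Q$, the time scales, and the terminal and escape states.

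Let $Y$ be a set of nonterminal states. Define $\Phi_S(Y)$ as the set of nonterminal states from which the evader can force one $S$-round either to stop at an escape state or to finish in $Y$. The map $\Phi_S$ is monotone.

For nonterminal $X$, let $T(X)=T_{S,Y}(X)$ be the least budget with which the evader can force the same outcome by a possibly empty sequence of $S$-rounds. Each round is charged its length when it starts, and $T(X)=\infty$ if no budget suffices. Finite values are attained, because only finitely many totals lie below any bound. Then $T=0$ on $Y$. For $X\notin Y$, with $\Theta(X)$ the length of the $S$-round from $X$,
$$T(X)=\Theta(X)+\min\{\lambda\ge0:X\in\Phi_S(\{T\le\lambda\})\}.\tag{6}$$

*Computing $T_{S,Y}$ from $\Phi_S$.* We proceed as in Dijkstra's algorithm. Start with $\lambda=0$ and $Z=Y$, and evaluate $\Phi_S(Z)$. Give each state outside $Y$ that appears there for the first time the value $\lambda+\Theta(X)$. Raise $\lambda$ to the least value held by a state outside $Z$, and add the states with that value to $Z$. Repeat until, after an evaluation, no state outside $Z$ holds a value.

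Lengths are positive, so (6) shows inductively that $Z=\{T\le\lambda\}$ and that every assigned value is correct. The other states have $T=\infty$. At most $N+1$ evaluations of $\Phi_S$ are made.

*Computing $\Phi_S$ from smaller sets.* If the $S$-round from $X$ is basic, we test whether $X\in\Phi_S(Y)$ by enumerating the moves. Suppose it is compound, with leaders $I$ and length $\Theta$. Let $Y'$ consist of the nonterminal states from which all closing moves for this $I$ and $\Theta$ lead into $Y$. Then
$$X\in\Phi_S(Y)\iff T_{S\setminus I,Y'}(X)\le\Theta.\tag{7}$$
One evaluation of $\Phi_S$ thus needs at most $N(N+1)$ evaluations for strictly smaller sets, and $N^{O(1)}$ other operations. Its total cost is $N^{O(k)}$.

*The whole game.* Iterate $\Phi_{\{1,\dots,k\}}$ from the empty set. The iterates increase to a fixed point $Y^*$ within $N$ steps. From $Y^*$, the evader wins by descending through the iterates. Each round is a finite game of perfect information. So from a nonterminal state outside $Y^*$, the pursuers can make the round stop at a non-escape state or finish outside $Y^*$, and they win by repeating this.

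The moves are obtained from the same recursion. In a compound round, a winning evader keeps the function $T$ of (7) at most the remaining budget, using (6), and closes the round on reaching $Y'$. Winning pursuers keep $T$ above the remaining budget. The state is then outside $Y'$ when the round closes, so some closing move avoids $Y$. ∎

## V. Near-Corner Winning II: Continuous-Time Strategies

The winner of the nested game will play it in memory alongside the real game. The next lemma controls the difference between real and stored positions at the end.

**Lemma 7 (Stability of covering).** Let a state satisfy $\rho(e)>0$ and $R(e)\le2K\rho(e)$, and let $p\in F$ satisfy
$$d(p,q_i)\le4\mu a_i\theta_i.\tag{8}$$
Let $x\in G$ and $m\le8$. If $P_i$ $m$-covers $x$ against $e$ from one of $p$ and $q_i$, then it $(m+1)$-covers $x$ from the other.

*Proof.* Put $u=d(e,x)\ge\rho(e)$. By (1), $h/2\le(K+1)u$. In either case, (2) and (8) give
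$$a_i\theta_i\le2a_iu+d(q_i,x)\le(K+5)a_iu+2s_i+4\mu a_i\theta_i.$$
Thus $a_i\theta_i\le2K(a_iu+s_i)$, and so $d(p,q_i)\le\xi(a_iu+s_i)$. This is the increase of the bound in Definition 4 from one level to the next. ∎

### A. Evasion winning

**Theorem 3 (Evasion winning).** If the evader wins the nested game, then it has a stepwise strategy that escapes from the weakened coalition.

*Proof.* The evader follows its winning strategy in the nested game, ignoring tags. It carries out each stored move along an ESP at unit speed, and real time passes only during these moves. At a closing move of pursuer $i$, it sets $q_i=\pi(p_i)$, where $p_i$ is the current real position of $P_i$.

By Lemma 6(ii), no time passes between consecutive rounds led by $i$. So $q_i=\pi(p_i)$ at the start of each such round. A round of length $\Theta$ lasts at most $(1+\xi)\Theta$, during which $P_i$ moves by at most $(1+\xi)a_i\Theta$. By (5), the closing move is legal. Hence the nested game stops at an escape state after finitely many moves, with the real evader at $e$.

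If the initial state is terminal, then $p_i=q_i$ for all $i$. Otherwise, let $\Theta$ be the length of the unfinished round led by $i$. By (4) and Lemma 6(i) and (iii), at the stop we have
$$d(p_i,q_i)\le2\delta(q_i)+(1+\xi)a_i\Theta\le2a_i\Theta\le\tfrac83\mu a_i\theta_i.$$
Together with Lemma 6(iv), this allows us to apply Lemma 7.

Some $x\in\Sigma(e)$ is not 1-covered from the stored positions. In both cases it is therefore not 0-covered from the real ones:
$$d(p_i,x)>b_i+a_id(e,x)\qquad\text{for all }i.$$
The evader runs to $x$ along an ESP and is not tagged when it gets there. Lemma 1(iii) completes the proof. ∎

### B. Pursuit winning

**Theorem 4 (Pursuit winning).** If the pursuers are regular and win the nested game, then the true coalition wins.

*Proof.* By Lemma 1(ii), it suffices to guarantee a tag. If the initial state is terminal, this follows from Lemma 2 and Theorem 1. Otherwise the pursuers use the following strategy.

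- In a basic round of length $\Theta$, they let time $\Theta$ pass, observe the real evader at $y$, and move the stored evader to $\pi(y)$. This is legal by (5).
- In a compound round, they start another subround whenever it fits in the budget.
- They choose closing moves by their winning strategy in the nested game.
- At all times, $P_i$ runs at speed $\alpha_i$ along an ESP toward the current $q_i$, and waits if it gets there.

*Step 1: a completed round of length $\Theta$ lasts at least $(1-\xi)\Theta$.* A basic round lasts exactly $\Theta$. In a compound $S$-round, all players of $(S\setminus I)\cup\{0\}$ start with time scale below $\gamma M$. By Lemma 6(iii), every subround, including the one that fails to fit, has length at most
$$\eta(\gamma M+6\Theta)=\gamma(1+6\mu)\Theta\le2\gamma\Theta.$$
So the subrounds played have total length at least $(1-2\gamma)\Theta$. By induction on $|S|$, the round lasts at least $(1-2\gamma)^{|S|}\Theta\ge(1-\xi)\Theta$.

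*Step 2: the evader does not arrive while the nested game runs.* During a basic round starting at $e$, the real evader stays within distance $2\delta(e)+\Theta\le2\mu\rho(e)$ of $e$. It is therefore outside $G$. If the nested game never stops, real time tends to infinity by Step 1 and Lemma 6(iv), and the evader never arrives.

*Step 3: the pursuers keep up.* Let $L=d(p_i,q_i)$, where $p_i$ is the real position of $P_i$. We claim that
$$L\le3\mu a_i\theta_i\tag{9}$$
at the start of each round led by $i$. Initially $L=0$. Consider one such round, and use primes for values after its closing move. Step 1 and $(1+9\xi)(1-\xi)\ge1+3\xi$ give
$$L'\le\max\{0,L-\alpha_i(1-\xi)\Theta\}+(1+2\xi)a_i\Theta\le\max\{2a_i\Theta,\ L-\xi a_i\Theta\}.$$
By Lemma 6, the first term is at most $\frac83\mu a_i\theta_i'$. Since $18\mu\le\xi$, the second is at most $3\mu a_i(\theta_i-6\Theta)\le3\mu a_i\theta_i'$. Neither $L$ nor $\theta_i$ changes between consecutive rounds led by $i$, which proves (9).

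Before a closing move, $L$ does not increase. So (9) and Lemma 6(iii) give (8) when the game stops.

*Step 4: the final phase.* Suppose that the game stops, with the real evader at $y$ and $e=\pi(y)$. The state is not an escape state. By Lemma 2, every point of $\partial G$ is 4-covered against $e$ from the stored positions. By Lemmas 6(iv) and 7, it is 5-covered against $e$ from the real ones.

By (1), (4) and Lemma 6(iv),
$$d(e,y)\le2\delta(e)\le10K\kappa\rho(e)\le\xi\rho(e)/2.$$
Thus $y\notin G$, and $d(e,x)\le(1+\xi)d(y,x)$ for all $x\in G$. Since $(1+5\xi)(1+\xi)\le1+7\xi$, every point of $\partial G$ is 7-covered against $y$. Also $R(y)\ge(K-1)\rho(e)\ge K\rho(y)/2$. The pursuers switch to the strategy of Theorem 1, which guarantees the tag. ∎

### C. The approximation scheme

**Theorem 5 (Winning regions up to $1+\varepsilon$).** Let $h>0$ and $\varepsilon\in(0,1]$. Consider $k$ regular pursuers with speed ratios $\alpha_i\ge1+\varepsilon$ and one evader outside $G$. With $(nk\Lambda/\varepsilon)^{O(k^2)}$ operations, one can compute one of the following:

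- **(P)** a strategy with which the coalition wins;
- **(E)** a stepwise strategy that escapes from the weakened coalition.

Each decision of the returned strategy is computed within the same bound. In particular, the answer is (P) whenever the weakened coalition has any winning strategy.

*Proof.* Solve the nested game by Theorem 2, and apply Theorem 3 or Theorem 4 according to the winner. If the weakened coalition wins, it cannot be escaped, so (E) is impossible. ∎

**Remark 2.** Among states with regular pursuers, the region certified by (P) contains the exact winning region of the weakened coalition and lies in that of the true coalition. Regularity is used only in Lemma 1(ii). A pursuer that is not regular can still be included by reducing its radius to $h$, but the comparison then refers to that reduced radius.

**Corollary 1 (Least winning speed-up).** Let $h>0$, $\varepsilon\in(0,1]$, $r_i\le h/2$ and $\alpha_i\ge1$. Let $\lambda^*$ be the infimum of all $\lambda\ge1$ for which the speeds $\lambda\alpha_i$ win from the initial positions $(e,p_1,\dots,p_k)$. A winning factor $\lambda\le(1+\varepsilon)\lambda^*$ can be found with $O(\log(2+\varepsilon^{-1}\log H))$ calls of Theorem 5 at precision $\varepsilon/3$, where $H=2+d(p_1,e)/\rho(e)$.

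*Proof.* Put $\lambda_j=(1+\varepsilon/3)^j$. Call $j$ uses the true speeds $\lambda_{j+1}\alpha_i$, so its weakened coalition has speeds $\lambda_j\alpha_i$ and unchanged radii. If $\lambda_j\ge H$, the weakened $P_1$ catches the evader along its trail before time $\rho(e)$, and the answer is (P).

If call 0 answers (P), return $\lambda_1$. Otherwise, bisection finds $j$ with answer (E) at $j$ and (P) at $j+1$. Then $\lambda_j\le\lambda^*$, and $\lambda_{j+2}\le(1+\varepsilon)\lambda_j$ is a winning factor. ∎

## VI. Multiplayer Pursuit Strategy

Now let there be $N_p$ pursuers and $N_e$ evaders, with all speed ratios at least $1+\varepsilon$. Fix a coalition size $k$ and decision times $0=t_0<t_1<\cdots$ tending to infinity. We keep the assignment and switching rule of [1] and replace its winning test. An evader is *active* if it has neither been captured nor reached the goal.

**Algorithm 1 (Multiscale pursuit strategy).** Start with an empty assignment $\mathcal M$. At each decision time:

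1. Apply Theorem 5 to every pair consisting of an active evader and a coalition of at most $k$ currently regular pursuers. Keep the pairs with answer (P).
2. Find a largest set $\mathcal M'$ of kept pairs in which no pursuer or evader occurs twice.
3. If $|\mathcal M'|>|\mathcal M|$, replace $\mathcal M$ by $\mathcal M'$ and start its strategies. Otherwise, continue the current strategies.

A pair leaves $\mathcal M$ when its evader is captured. Unassigned pursuers may move arbitrarily.

Let $C(t)$ be the number of evaders captured by time $t$. Let $\mathrm{OPT}_k(t)$ be the largest number of active evaders that can be assigned pairwise disjoint coalitions of at most $k$ regular pursuers, so that each weakened coalition wins against its evader by some strategy.

**Theorem 6 (Guaranteed number of defeated evaders).** Let $h>0$, let all speed ratios be at least $1+\varepsilon$, and put $W(t)=C(t)+|\mathcal M(t)|$. Under Algorithm 1, for any motion of the evaders:

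(i) $W$ is nondecreasing, and for each $t$ at least $W(t)$ evaders are eventually captured or never reach $G$;

(ii) $W(t)\ge C(t)+\mathrm{OPT}_k(t)$ at every decision time.

For fixed $k$, step 1 takes polynomially many operations. For $k=1$, so does the whole decision.

*Proof.* By Theorem 5, an evader cannot arrive uncaptured while it is assigned. A capture raises $C$ by one and lowers $|\mathcal M|$ by at most one. A replacement in step 3 strictly increases $W$. So $W$ is nondecreasing, and there are at most $N_e$ replacements. After the last one, every assigned evader is captured or kept out forever. This proves (i).

By the last statement of Theorem 5, every pair in an assignment attaining $\mathrm{OPT}_k(t)$ is kept in step 1. Hence $|\mathcal M|\ge|\mathcal M'|\ge\mathrm{OPT}_k(t)$ after step 3, which proves (ii).

Step 1 makes at most $kN_p^kN_e$ calls of Theorem 5. For $k=1$, step 2 is a maximum bipartite matching. ∎

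**Remark 3.** For $k\ge2$, step 2 is a binary integer program, as in [1], and we claim no polynomial bound for it. Pairs certified by the tests of [1] may be added in step 1, with their strategies. The assignment is then never smaller than the MOCG capture matching computed at the same state. The benchmark $\mathrm{OPT}_k$ does not include plans in which one pursuer is responsible for several evaders.

## VII. Example

We compare the two guarantees on an instance that can be solved by hand. Fix a speed ratio $\alpha>1$, point capture, and $0<\varepsilon\le\min\{1,\alpha-1\}$. For $0<w<1/(3\alpha)$, let
$$F=[-5,5]^2\setminus\big((-3,3)\times(w,2w)\big),\qquad G=[-1,1]\times[-1,0].$$
Place $N_e$ unit-speed evaders at $(0,3w)$ and as many pursuers at $(1,0)$.

**The MOCG bound.** Since $3\alpha w<1$, a neighborhood of the origin lies in the obstacle-free evasion region of every coalition. This region meets the interior of $G$, so the onsite and goal-visible conditions of [1] fail. The third condition concerns pursuers that are not goal-visible and does not apply. The initial MOCG bound is zero.

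**The bound of Theorem 6.** Let $(g_1(t),g_2(t))$ be the projection of an evader onto $G$, and let one pursuer occupy
$$\big(\max\{g_1(t),1-t\},\ g_2(t)\big).$$
For $t\le2$, the evader is still above the obstacle, so $g_2(t)=0$. For $t\ge2$, the pursuer is at the projection. This motion starts at $(1,0)$, has speed at most 1, and captures the evader on arrival. Hence $\mathrm{OPT}_1(0)=N_e$, and Algorithm 1 guarantees from the start that all evaders are defeated.

Since $\alpha$ is arbitrary, no constant increase in speed makes the three conditions of [1] complete.

## VIII. Conclusion

For a goal with positive clearance from the corners and a fixed number of faster, regular pursuers, the winning region among polygonal obstacles can be determined up to a factor $1+\varepsilon$ with polynomially many arithmetic operations. This gives the multiplayer lower bound of [1] an optimality guarantee relative to disjoint weakened coalitions of bounded size. The polynomial has high degree, and the algorithm has not been implemented. Our proof does not cover goals that touch a corner, nor completeness for pursuers that are not regular. These cases, and reducing the exponent $O(k^2)$ to $O(k)$, are left open.
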